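# A variational derivation of the dynamical BBP transition in the linear teacher-student model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear network learns a rank-1 teacher by gradient descent, one eigenvalue of its weight covariance leaves the random bulk and its eigenvector aligns with the teacher. Park, Bocchi, D'Amico, Lucini and Aarts computed the threshold, the isolated eigenvalue and the overlap at every iteration using resolvents. We give an elementary proof of these results, with almost sure convergence, for every aspect ratio and step size and including the critical point. The largest eigenvalue converges to the maximum of an explicit parabola on $[0,1]$, and the position of the maximum gives the overlap. After a classical change of basis, the upper bound is a triangle inequality and the lower bound is its equality case.

## I. Introduction

Training imprints low-dimensional structure on weight matrices that start out random. A basic model for this is the Baik-Ben Arous-Péché (BBP) transition [1], in which a sufficiently strong signal pulls an eigenvalue out of the spectral bulk. Several recent works follow this transition along a learning trajectory [2–4]. Park *et al.* [2] solve a linear teacher-student model at all times and obtain a trainability phase diagram in the plane of step size and initial variance.

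The usual route to such results goes through the resolvent. It is followed in Ref. [2], and its rigorous form is due to Paul [5] and, for additive rectangular spikes, to Benaych-Georges and Nadakuditi [6], whose paper contains the static formulas below. One starts from the limiting spectral density and the convergence of the spectral edge. One then proves concentration of resolvent entries, locates a pole and computes its residue. The vanishing of the overlap at and below threshold needs a further argument.

Two other approaches are closer to ours. Peng [7] maximises over slices of the sphere with fixed overlap. His upper bound uses Slepian's lemma, Gaussian concentration and a net, and his lower bound uses a resolvent trial vector and the limiting spectral law. The second approach uses the tridiagonal and bidiagonal forms of Gaussian matrices, due to Trotter [8] and Silverstein [9]. Bloemendal and Virág [10] used the compatibility of this reduction with a rank-1 spike to find the critical fluctuations. Holcomb and Virág [11] give a quick tridiagonal proof of the eigenvalue transition for the Gaussian orthogonal ensemble.

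In this work, we take the slices from the first approach and the change of basis from the second. Our observation is that the maximum on *every* slice can be read off in the bidiagonal basis. The triangle inequality bounds it, and a geometric sequence, the familiar bound state of a half-infinite chain, attains the bound. One maximisation in one variable then gives the threshold, the eigenvalue and the overlap in all regimes together. This requires only a tail bound for $\chi$ variables. It uses no resolvent, limiting operator, spectral law, edge theorem, comparison inequality or spectral gap.

Section II states the result and derives the phase diagram, and Sec. III gives a short extension. The proof of the transition is in Appendix A. Appendices B and C treat the self-overlap and the extension.

## II. Solvable model and its spectral transition

The teacher is $W^*=uv^T$, with fixed unit vectors $u\in\mathbb R^N$ and $v\in\mathbb R^D$. The initial student $W^{(0)}\in\mathbb R^{N\times D}$ has independent $\mathcal N(0,\sigma_W^2/D)$ entries, with $\sigma_W>0$. A random teacher independent of $W^{(0)}$ is covered by conditioning. Limits are taken as $D\to\infty$ with $N/D\to r\in(0,\infty)$.

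For standard Gaussian inputs $x$, the loss $\frac12\mathbb E\|(W^*-W)x\|^2$ has gradient $W-W^*$. A step of size $\epsilon>0$ therefore multiplies $W-W^*$ by $1-\epsilon$. After $t$ steps,

$$
W=aW^{(0)}+b\,uv^T,\qquad a=(1-\epsilon)^t,\qquad b=1-a. \tag{1}
$$

Following Ref. [2], define the effective variance, signal strength and bulk edges by

$$
\sigma^2=a^2\sigma_W^2,\qquad \theta^2=r\sigma^2+b^2,\qquad \lambda_\pm=\sigma^2(1\pm\sqrt r)^2. \tag{2}
$$

### A. Isolated eigenvalue and order parameters

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X=WW^T$, and let $w_{\max}$ be a unit eigenvector for $\lambda_1$.

**Theorem.** *Fix $\epsilon$ and $t$, or more generally any real pair $(a,b)\neq(0,0)$. Statements 1–3 hold almost surely.*

1. *If $\theta^2>\sigma^2(\sqrt r+r)$, then $\lambda_1\to\lambda_{\rm iso}>\lambda_+$ and $(w_{\max}\cdot u)^2\to q^2>0$, where*

$$
\lambda_{\rm iso}=\theta^2\left[1+\frac{\sigma^2}{\theta^2-r\sigma^2}\right],\qquad
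q^2=1-\frac{r\sigma^2}{\theta^2}\left[1+\frac{\sigma^2}{\theta^2-r\sigma^2}\right]. \tag{3}
$$

2. *If $\theta^2\le\sigma^2(\sqrt r+r)$, then $\lambda_1\to\lambda_+$ and $(w_{\max}\cdot u)^2\to q^2=0$.*

3. *In both cases $\lambda_k\to\lambda_+$ for every fixed $k\ge2$, and the eigenvalue distribution of $X$ tends to the Marchenko-Pastur law with ratio $r$, scaled by $\sigma^2$.*

4. *For independent initialisations $\alpha,\beta$ with the same teacher, the self-overlap $q^{\alpha\beta}=\mathbb E|w_{\max}^\alpha\cdot w_{\max}^\beta|$ and the mean squared overlap $\mathbb E(w_{\max}\cdot u)^2$ both tend to $q^2$.*

The mechanism is the following. Let $s$ be the sine of the angle between a unit vector $y$ and $W^Tu$. At a given $s$, the largest value of $\|Wy\|^2$ is asymptotically

$$
f(s)=(\sigma^2+b^2)(1-s^2)+\sigma^2(\sqrt r+s)^2,\qquad 0\le s\le1. \tag{4}
$$

The first term comes from the output direction $u$, and the second from all the other directions. The endpoint value $f(1)$ is the bulk edge $\lambda_+$. The transition occurs when the vertex of the parabola enters the interval.

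### B. Critical step size after a single update

Put $\kappa=r^{1/4}\sigma_W$. The condition in statement 1 reads $b^2>\sqrt r\,\sigma^2$, or

$$
|1-(1-\epsilon)^t|>\kappa\,|1-\epsilon|^t. \tag{5}
$$

At $t=1$ this is $|1/\epsilon-1|<1/\kappa$. An aligned isolated mode therefore exists exactly when

$$
\epsilon_c^+<\epsilon<\epsilon_c^-,\qquad \epsilon_c^\pm=\left(1\pm\frac1{r^{1/4}\sigma_W}\right)^{-1}, \tag{6}
$$

where $\epsilon_c^-$ is read as $+\infty$ if $\kappa\le1$. The bulk variance is minimised at the optimal step size $\epsilon_o=1$, where it vanishes.

These are the phase boundaries of Ref. [2]. The ferromagnetic phase is $\epsilon_c^+<\epsilon<\epsilon_o$, the two disordered phases lie outside the interval (6), and the paramagnetic regime is $\epsilon>\epsilon_o$.

### C. Critical time

For $0<\epsilon<1$, Eq. (5) becomes $(1-\epsilon)^{-t}>1+\kappa$. The isolated mode is thus present exactly at the iterations

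$$
t>t_c=-\frac{\ln(1+r^{1/4}\sigma_W)}{\ln(1-\epsilon)}. \tag{7}
$$

There are countably many iterations, so the almost sure statements hold for all $t$ simultaneously.

For every $0<\epsilon<2$, Eq. (1) gives $\|X-uu^T\|=O(|1-\epsilon|^t)$, and Eq. (3) gives $q^2\to1$ as $t\to\infty$. In particular, the fading of alignment above $\epsilon_o$ reported in Ref. [2] does not occur for $1<\epsilon<2$ under the exact dynamics (1). For $\epsilon>2$ the weights diverge.

## III. Extension to a nonlinear activation

Because the proof uses no spectral gap, statements 1–3 survive the addition to $W$ of any matrix whose operator norm tends to zero almost surely. That matrix may depend on $W^{(0)}$.

As an application, let teacher and student apply an activation $\phi\in C^2$ to each output. Assume that $\phi,\phi',\phi''$ are bounded and that $\max_i|u_i|\to0$. With $h\sim\mathcal N(0,\sigma_W^2)$, set

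$$
\bar\mu_1=\phi'(0)\,\mathbb E\phi'(h),\qquad
\bar\mu_2=\mathbb E\big[\phi'(h)^2+(\phi(h)-\phi(0))\phi''(h)\big],
$$

and suppose $\bar\mu_1>0$, as for $\tanh$. After one update, statements 1–3 hold with $a=1-\epsilon\bar\mu_2$ and $b=\epsilon\bar\mu_1$. The isolated mode then exists exactly when $|1/\epsilon-\bar\mu_2|<\bar\mu_1/\kappa$, which confirms the self-averaged boundaries of Ref. [2]. Both claims of this section are proved in Appendix C.

## IV. Summary and outlook

The time-dependent phase diagram of the linear model follows from the parabola (4). Its maximum is the largest eigenvalue, its maximiser fixes the overlap, and the phase boundary is where the maximiser leaves $s=1$.

The change of basis relies on isotropic Gaussian noise. We have not treated the finite-data, stochastic or multilayer extensions of Ref. [2]. With finite data the noise has correlated columns, and it would be interesting to find an equally direct evaluation of the slices in that case.

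## Appendix A: Derivation of the transition

Let $\chi_m$ denote the length of a standard Gaussian vector in $\mathbb R^m$. Chernoff's bound shows that $\mathbb P(\chi_m\ge z\sqrt m)$ for $z>1$, and $\mathbb P(\chi_m\le z\sqrt m)$ for $0<z<1$, are at most

$$
e^{-m(z^2-1-2\ln z)/2}\le e^{-m(z-1)^2/2}.
$$

Hence $\mathbb P(|\chi_m-\sqrt m|>D^{1/4})\le2e^{-\sqrt D/2}$ for every $m$. By the union bound and Borel-Cantelli, any family of $O(D)$ such variables satisfies

$$
\max|\chi_m-\sqrt m|/\sqrt D\to0\quad\text{almost surely.} \tag{A1}
$$

### 1. A Gaussian matrix at a fixed angle

**Lemma.** *Let $G$ be $n\times D$ with independent $\mathcal N(0,1/D)$ entries and $n/D\to r$. Let $e$ be a unit vector independent of $G$, and put $s(y)=\sqrt{1-(e\cdot y)^2}$ for unit vectors $y$. Almost surely:*

*(i) $\|Gy\|\le\sqrt r+s(y)+o(1)$, uniformly in $y$;*

*(ii) for every $s\in[0,1)$ there are unit vectors $y$, one for each $D$, with $s(y)\to s$ and $\liminf\|Gy\|\ge\sqrt r+s$.*

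*Proof.* We first carry out the reduction of Refs. [8, 9]. Take $e$ as the first basis vector of $\mathbb R^D$, which does not change the law of $G$. Apply an orthogonal map to the rows so that the first column becomes $(c_1,0,\dots,0)^T$ with $c_1\ge0$. Then apply one to columns $2,\dots,D$ so that the first row becomes $(c_1,d_1,0,\dots,0)$ with $d_1\ge0$.

Each map depends only on the entries it collapses. The block left after deleting the first row and column therefore still has independent $\mathcal N(0,1/D)$ entries. Repeat the procedure on that block until nothing remains. Later maps change neither the finished rows and columns nor the basis vector $e$. In the resulting orthonormal bases, $y_1=e\cdot y$ and

$$
(Gy)_k=c_ky_k+d_ky_{k+1},\qquad c_k\sim\frac{\chi_{n-k+1}}{\sqrt D},\qquad d_k\sim\frac{\chi_{D-k}}{\sqrt D},
$$

where entries falling outside the matrix are zero. By (A1), $\max_kc_k\to\sqrt r$ and $\max_kd_k\to1$. Also $c_k\to\sqrt r$ and $d_k\to1$ for each fixed $k$.

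(i) The shifted vector $(y_2,y_3,\dots)$ has length $s(y)$. The triangle inequality gives

$$
\|Gy\|\le\max_kc_k+s(y)\max_kd_k.
$$

(ii) Take the unit vector $y$ proportional to $(1,s,s^2,\dots,s^{D-1})$. For each fixed $k$,

$$
y_k\to\sqrt{1-s^2}\,s^{k-1},\qquad (Gy)_k\to(\sqrt r+s)\sqrt{1-s^2}\,s^{k-1}.
$$

The first limit at $k=1$ gives $s(y)\to s$. Fatou's lemma applied to $\sum_k(Gy)_k^2$ gives $\liminf\|Gy\|^2\ge(\sqrt r+s)^2$. ∎

### 2. Largest eigenvalue and overlap

Choose an orthonormal basis of $\mathbb R^N$ beginning with $u$. The teacher then enters only the first row of $W$:

$$
W=\begin{pmatrix}p^T\\ a\sigma_WG\end{pmatrix},\qquad p=a\sigma_Wg+bv.
$$

Here $g\in\mathbb R^D$ and $G\in\mathbb R^{(N-1)\times D}$ have mutually independent $\mathcal N(0,1/D)$ entries. By (A1) with $m=D$ and $m=1$, we have $\|g\|\to1$ and $g\cdot v\to0$. Hence $\|p\|^2\to\sigma^2+b^2$.

The vector $p$ is almost surely nonzero and is independent of $G$, so the Lemma applies with $e=p/\|p\|$. For every unit vector $y$,

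$$
\|Wy\|^2=\|p\|^2\big(1-s(y)^2\big)+\sigma^2\|Gy\|^2.
$$

Recall that $\lambda_1=\max_{\|y\|=1}\|Wy\|^2$. Parts (i) and (ii) of the Lemma, with the continuity of $f$ at $s=1$, give respectively

$$
\|Wy\|^2\le f(s(y))+o(1)\ \text{ uniformly in }y,\qquad \liminf\lambda_1\ge\max_{[0,1]}f. \tag{A2}
$$

Since

$$
f(s)=b^2+(1+r)\sigma^2+2\sqrt r\,\sigma^2s-b^2s^2,
$$

the maximiser on $[0,1]$ is unique and equals

$$
s_*=\min\{1,\sqrt r\,\sigma^2/b^2\},
$$

with $s_*=1$ if $b=0$.

Let $y_*=W^Tw_{\max}/\sqrt{\lambda_1}$. This is a unit vector with $Wy_*=\sqrt{\lambda_1}\,w_{\max}$. By (A2),

$$
f(s_*)-o(1)\le\lambda_1\le f(s(y_*))+o(1)\le f(s_*)+o(1).
$$

Thus $\lambda_1\to f(s_*)>0$, and uniqueness of the maximiser forces $s(y_*)\to s_*$. Consequently

$$
(w_{\max}\cdot u)^2=\frac{(p\cdot y_*)^2}{\lambda_1}\to\frac{(\sigma^2+b^2)(1-s_*^2)}{f(s_*)}. \tag{A3}
$$

It remains to substitute $s_*$. If $b^2\le\sqrt r\,\sigma^2$, then $s_*=1$, so $f(s_*)=\lambda_+$ and the limit (A3) is zero. This is statement 2.

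If $b^2>\sqrt r\,\sigma^2$, then $s_*<1$. Hence $f(s_*)>f(1)=\lambda_+$ and the limit (A3) is positive. Explicitly,

$$
f(s_*)=\frac{(b^2+r\sigma^2)(b^2+\sigma^2)}{b^2},\qquad
\frac{(\sigma^2+b^2)(1-s_*^2)}{f(s_*)}=\frac{b^2-r\sigma^4/b^2}{b^2+r\sigma^2}.
$$

With $b^2=\theta^2-r\sigma^2$, these are the two expressions in Eq. (3). This is statement 1. ∎

### 3. The bulk

The matrix $\sigma^2GG^T$ is $X$ with its first row and column deleted. Cauchy interlacing and part (i) of the Lemma give

$$
\lambda_2\le\sigma^2\|G\|^2\le\lambda_++o(1),
$$

so at most one eigenvalue separates above the bulk.

The shape of the bulk comes, as in Ref. [2], from the Marchenko-Pastur theorem [12], which we use only here. It states that the eigenvalue distribution of $GG^T$ converges weakly, almost surely, to the law with density

$$
\frac{\sqrt{4r-(z-1-r)^2}}{2\pi rz}\qquad\text{on }\big[(1-\sqrt r)^2,(1+\sqrt r)^2\big],
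$$

together with an atom of mass $1-1/r$ at zero when $r>1$. By interlacing, $X$ has the same limiting distribution as $\sigma^2GG^T$. That limit gives positive mass to every neighbourhood of $\lambda_+$, so $\liminf\lambda_k\ge\lambda_+$ for each fixed $k$. This proves statement 3. ∎

## Appendix B: The self-overlap

Bounded convergence gives $\mathbb E(w_{\max}\cdot u)^2\to q^2$.

The eigenvalue $\lambda_1$ is almost surely simple, since $W$ has a density if $a\ne0$ and has rank one if $a=0$. The component $w_\perp$ of $w_{\max}$ orthogonal to $u$ is therefore defined up to sign. The law of $W$ is invariant under left multiplication by orthogonal maps fixing $u$, so

$$
\mathbb E[w_\perp w_\perp^T]=c\,(I-uu^T),\qquad 0\le c\le\frac1{N-1}.
$$

For independent initialisations, it follows that $\mathbb E(w_\perp^\alpha\cdot w_\perp^\beta)^2=c^2(N-1)\to0$. Now

$$
w_{\max}^\alpha\cdot w_{\max}^\beta=(w_{\max}^\alpha\cdot u)(w_{\max}^\beta\cdot u)+w_\perp^\alpha\cdot w_\perp^\beta.
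$$

The absolute value of the first term on the right is at most one and tends to $q^2$ almost surely. The second term tends to zero in mean square. Hence $q^{\alpha\beta}\to q^2$, which proves statement 4. ∎

## Appendix C: Small perturbations and the nonlinear update

Let $W'=W+E$ with $\|E\|\to0$ almost surely. Each singular value moves by at most $\|E\|$, so all the eigenvalue statements persist. A top right singular vector $y'$ of $W'$ satisfies $\|Wy'\|\ge\|W\|-2\|E\|$, so (A2) forces $s(y')\to s_*$. The corresponding left singular vector has overlap

$$
\frac{u\cdot W'y'}{\|W'\|}=\frac{p\cdot y'+o(1)}{\|W\|+o(1)}
$$

with $u$, and its square has the limit (A3). Statements 1–3 therefore hold for $W'$.

For the nonlinear model, let $W_i^{(0)}$ be the $i$-th row of $W^{(0)}$, and put $h_i=W_i^{(0)}\cdot x$ and $h_i^*=u_i\,v\cdot x$. The loss is $\frac12\sum_i\mathbb E_x(\phi(h_i^*)-\phi(h_i))^2$. As in Ref. [2], Gaussian integration by parts gives the updated row

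$$
W_i'=W_i^{(0)}+\epsilon\,\mathbb E_x\big[(\phi(h_i^*)-\phi(h_i))\phi'(h_i)\,x\big]
=(1-\epsilon\mu_{2,i})W_i^{(0)}+\epsilon\mu_{1,i}u_iv,
$$

where

$$
\mu_{1,i}=\mathbb E_x[\phi'(h_i^*)\phi'(h_i)],\qquad
\mu_{2,i}=\mathbb E_x\big[\phi'(h_i)^2+(\phi(h_i)-\phi(h_i^*))\phi''(h_i)\big].
$$

The integrands are bounded and continuous, so both coefficients are continuous functions of the covariance matrix of $(h_i^*,h_i)$. By (A1) and $\max_i|u_i|\to0$, that matrix tends to $\mathrm{diag}(0,\sigma_W^2)$ uniformly in $i$. Hence $\delta=\max_{j,i}|\mu_{j,i}-\bar\mu_j|\to0$. Part (i) of the Lemma shows that $\|W^{(0)}\|$ stays bounded, and so

$$
\big\|W'-(1-\epsilon\bar\mu_2)W^{(0)}-\epsilon\bar\mu_1uv^T\big\|\le\epsilon\delta\,\big(\|W^{(0)}\|+1\big)\to0.
$$

The perturbation statement above now applies. ∎
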